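\documentclass[12pt]{article}
\usepackage[margin=1.0in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{problem}{Problem}
\newtheorem{mydef}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem*{remark}{Remark}
\newtheorem*{cor}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Rc}{R_{\mathrm{cau}}}
\newcommand{\Rp}{R_{\mathrm{pre}}}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{The Exact Energy Reserve for Causal Resilience\\ of Linear Systems with Several Supplies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A system that loses control authority over some actuators must outlast them. We study linear systems whose controlled actuators draw on $k$ separate energy supplies and whose malfunctioning actuators draw on $q$ others. For arbitrary drift, we determine the threshold reserve above which a causal controller can reach every ball from every initial state. It is finite exactly when the remaining system is controllable with imaginary spectrum, and it is then a supremum over martingales in the simplex. In the worst case over systems of all dimensions, it exceeds the reserve of a controller knowing the future by a factor of order $\min\{q,\log 2k\}$. This factor is $\frac12\ln k+O(1)$ for simple eigenvalues and $q\ge k$. It has order $\min\{\sqrt q,\log 2k\}$ for driftless systems with one actuator per supply. We synthesize a controller for every reserve above the threshold. Finally, for a drift with imaginary spectrum and largest geometric multiplicity $g$, we deduce that withstanding any $p\ge2$ losses takes $g+\Theta(p\log(2+g/p))$ separately powered actuators.
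\end{abstract}

\noindent\textbf{\textit{Index terms---}} Linear systems, Reachability analysis, Differential games, Control design, Redundancy.

\section{Introduction}

An actuator that stops obeying commands can keep pushing until its energy runs out. Bouvier and Ornik \cite{design} studied this loss of control authority with one energy budget shared by all controlled actuators and another shared by all malfunctioning ones. For driftless systems they obtained the criterion $BB^\top-CC^\top\succ0$, where $B$ and $C$ collect the controlled and the lost actuators. With drift, they gave a sufficient condition for reaching the origin. They identified the shared budget as their most restrictive hypothesis, and the absence of drift as another limitation. We remove both.

Splitting the budget changes the nature of the problem, because the controller must decide which supply to drain before it knows which one it will need later. The reachability test of \cite{ifac}, on which \cite{design} is built, lets the control depend on the whole undesirable input. We show that with several supplies such a test can underestimate the necessary energy by an unbounded factor.

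Later work on resilience treats amplitude bounds \cite{automatica}, or the total energy of driftless systems \cite{energetic}, and there this allocation question does not arise. Our problem is also a pursuit game with integral constraints. Linear games with one constraint per player are studied in \cite{nikolskii,iak}, and coordinate-wise constraints for planar motion in \cite{fis}. We know of no earlier exact threshold for general linear dynamics with several constraints per player. In our terms, the case of one supply on each side is close to $H_\infty$ control with imaginary zeros \cite{scherer}.

We link the general case to online load balancing. Logarithmic losses are classical there \cite{anr,aspnes}, and minimax arguments with posterior martingales appear in \cite{kmps}. These results do not settle our problem. A controller need not answer an undesirable input when it occurs, since it may wait or let the state wander. Moreover, our adversary may play anything within its own budgets, so a lower bound must keep all of these inputs cheap for a controller knowing the future.

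This paper makes three contributions. First, we give an exact formula for the threshold reserve of any linear system, and a controller for every larger reserve (Proposition~\ref{prop:H} and Theorem~\ref{thm:main}). Second, we determine the worst-case cost of not knowing the future, both with drift and for separately powered driftless systems (Theorems~\ref{thm:gap} and~\ref{thm:driftless}). Third, we deduce the order of the minimal overactuation for $p\ge2$ losses when each actuator has its own supply (Theorem~\ref{thm:size}).

Section~\ref{sec:problem} states the problems. Section~\ref{sec:reserve} gives the formula and proves its necessity, and Section~\ref{sec:synthesis} builds the controller. Section~\ref{sec:preview} compares it with controllers knowing the future. Section~\ref{sec:size} counts actuators, and Section~\ref{sec:example} solves a small example.

\vspace{2mm}
\textit{Notation:} We write $[k]=\{1,\dots,k\}$, $e_i$ for the standard basis vectors and $\one$ for the vector of ones. The probability simplex of $\R^k$ is $\Delta$. Squares of vectors and inequalities between vectors are entrywise. The Euclidean and $\ell_1$ norms are $\|\cdot\|$ and $\|\cdot\|_1$, and $\|u\|_{[a,b]}$ is the $\mathcal L_2$ norm of a signal on $[a,b]$. The conjugate transpose of $v$ is $v^*$.

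\section{Problem Statement}\label{sec:problem}

We group the actuators by supply. After the malfunction, the dynamics are
\begin{equation}\label{eq:ode}
\dot x=Ax+\sum_{i=1}^kB_iu_i+\sum_{j=1}^qC_jw_j=Ax+Bu+Cw,\qquad x(0)=x_0\in\R^n,
\end{equation}
where each of the real matrices $B_i$ and $C_j$ may have several columns. The controls and the undesirable inputs are defined on $[0,\infty)$ and belong to
\[
U_R=\{u:\|u_i\|_{\mathcal L_2}^2\le R\text{ for all }i\},\qquad W=\{w:\|w_j\|_{\mathcal L_2}^2\le1\text{ for all }j\}.
\]
We call $R$ the \textit{reserve}. Unequal capacities are absorbed by scaling $B_i$ and $C_j$. The model of \cite{design} has $k=q=R=1$. A target is a closed ball $G$ of center $x_{goal}$ and radius $\varepsilon>0$. A strategy $W\to U_R$ is \textit{causal} if, for every $t$, inputs that agree on $[0,t]$ produce controls that agree on $[0,t]$.

\begin{mydef}
System \eqref{eq:ode} is \textit{causally resilient} with reserve $R$ if for all $x_0$ and $G$ there is a causal strategy $W\to U_R$ under which every trajectory meets $G$. The infimum of these reserves is $\Rc$.
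\end{mydef}

\begin{mydef}
System \eqref{eq:ode} is \textit{resilient with preview} with reserve $R$ if for all $x_0$ and $G$ there is a time $T$ such that every $w\in W$ admits some $u\in U_R$ with $x(T)\in G$. The infimum of these reserves is $\Rp$.
\end{mydef}

The second definition uses the resilient reachability at time $T$ of \cite{design,ifac}. The first one describes what can be implemented.

\begin{problem}\label{pb:1}
Determine $\Rc$ and synthesize a causal strategy for each $R>\Rc$.
\end{problem}

\begin{problem}\label{pb:2}
Determine how large $\Rc/\Rp$ can be for given numbers of supplies.
\end{problem}

\begin{problem}\label{pb:3}
Determine how many separately powered actuators are needed to withstand any $p$ losses.
\end{problem}

We first set aside the systems for which no reserve is enough.

\begin{prop}\label{prop:H}
We have $\Rc=\Rp=\infty$ unless
\begin{equation}\label{eq:H}
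(A,B)\text{ is controllable and all eigenvalues of }A\text{ have zero real part.}\tag{H}
\end{equation}
\end{prop}
\begin{proof}
Take $w=0$, $u\in U_R$ and $v\neq0$ with $A^\top v=zv$. Below, $K$ does not depend on $u$, $t$ or $x_0$. If $\operatorname{Re}z>0$, then $|v^\top x(t)|\ge e^{t\operatorname{Re}z}(|v^\top x_0|-K)$. If $\operatorname{Re}z<0$, then $|v^\top x(t)|\le|v^\top x_0|+K$. If $\operatorname{Re}z=0$ and $B^\top v=0$, then $|v^\top x(t)|$ is constant. In each case some target is unreachable from some state. By the Hautus test, one of these cases occurs when \eqref{eq:H} fails.
\end{proof}

We assume \eqref{eq:H} until the end of Section~\ref{sec:preview}. Jordan blocks are allowed. Let $\V\subset\mathbb C^n\setminus\{0\}$ be the set of eigenvectors of $A^\top$, keeping only the real ones for the eigenvalue $0$. We need two preliminary facts. The first is controllability with vanishing energy \cite{pz}.

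\begin{lem}\label{lem:cheap}
There is a function $\psi(T)$ tending to $0$ as $T\to\infty$ such that
\[
\|h\|+\|e^{A^\top T}h\|\le\psi(T)\,\|B^\top e^{A^\top t}h\|_{[0,T]}\qquad\text{for all }h\in\R^n.
\]
Hence, when $w=0$, any state can be steered to any other with arbitrarily little energy, in any long enough time.
\end{lem}
\begin{proof}
For $h\ne0$, the function $B^\top e^{A^\top t}h$ is a nonzero exponential polynomial with imaginary exponents, so its norm on $[0,T]$ increases to infinity. By monotonicity and compactness, this is uniform on the unit sphere. This bounds $\|h\|$, and the same argument for $-A$ bounds $\|e^{A^\top T}h\|$. The least norm of a control steering $x$ to $x'$ in time $T$ is
\[
\sup_{h\neq0}\frac{\langle h,x'-e^{AT}x\rangle}{\|B^\top e^{A^\top t}h\|_{[0,T]}}\le\psi(T)(\|x\|+\|x'\|).\qedhere
\]
\end{proof}

\begin{lem}\label{lem:Z}
If a real matrix $Z\succeq0$ satisfies $A^\top Z+ZA\succeq0$, then $Z=\sum_sv_sv_s^*$ for finitely many $v_s\in\V$.
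\end{lem}
\begin{proof}
If $Zx=0$, then $x^\top(A^\top Z+ZA)x=0$, so $ZAx=(A^\top Z+ZA)x=0$. Thus the range of $Z$ is invariant under $A^\top$. Write $Z=HH^\top$ with $H$ of full column rank, and $A^\top H=HS$. Then $S+S^\top\succeq0$. The eigenvalues of $S$ are imaginary, so $\Tr S=0$ and $S$ is skew-symmetric. Take an orthonormal eigenbasis of $S$, real on $\ker S$, and let the $v_s$ be its images under $H$.
\end{proof}

\section{Resilient Energy Reserves}\label{sec:reserve}

\subsection{An exact formula}

The authority of each supply over a mode $v\in\V$ is measured by
\[
\beta(v)=\big(\|B_i^\top v\|\big)_{i\in[k]},\qquad\gamma(v)=\big(\|C_j^\top v\|\big)_{j\in[q]}.
\]
Controllability gives $\beta(v)\ne0$. A \textit{push} is a pair $(v,\sigma)\in\V\times\R_+^q$. A \textit{reply} to it is a vector $r\in\R_+^k$ with $\langle\beta(v),r\rangle\ge\langle\gamma(v),\sigma\rangle$. We think of $\sigma^2$ and $r^2$ as the energies spent by the two sides. If the controlled supplies have prices $\lambda\in\R_+^k$, then by the Cauchy--Schwarz inequality the cheapest reply costs
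\begin{equation}\label{eq:Q}
Q(\lambda,v,\sigma):=\min_{r}\,\langle\lambda,r^2\rangle=\frac{\langle\gamma(v),\sigma\rangle^2}{\sum_i\beta_i(v)^2/\lambda_i}.
\end{equation}
Terms with $\beta_i(v)=0$ are omitted, and $1/0=\infty$. The cost $Q$ is nondecreasing and homogeneous of degree one in $\lambda$, and does not change when $v$ is rescaled. A reply with equal entries shows that
\begin{equation}\label{eq:Qbound}
Q(\lambda,v,\sigma)\le\|\sigma\|^2\,\|\gamma(v)\|^2/\|\beta(v)\|_1^2\qquad\text{for }\lambda\in\Delta.
\end{equation}

\begin{mydef}
A \textit{scenario} consists of a finite probability space with a filtration $\mathcal F_1\subseteq\dots\subseteq\mathcal F_N$, a martingale $\lambda_1,\dots,\lambda_N$ in $\Delta$, and adapted pushes $(v_s,\sigma_s)$ with $\sum_s\sigma_s^2\le\one$ for every outcome. Its \textit{value} is $\E\sum_sQ(\lambda_s,v_s,\sigma_s)$. We denote by $R^*$ the supremum of all values, and by $R^0$ the supremum over deterministic scenarios, in which $\lambda_s$ is constant.
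\end{mydef}

Intuitively, the adversary secretly selects the supply that it intends to exhaust, and $\lambda_s$ is the controller's belief about this choice. The unit vectors of $\V$ form a compact set, so $R^*$ is finite by \eqref{eq:Qbound}.

\begin{thm}\label{thm:main}
Under \eqref{eq:H}, we have $\Rc=R^*$, that is,
\[
\Rc=\sup_{\text{scenarios}}\ \E\sum_{s}\frac{\big(\sum_j\|C_j^\top v_s\|\,\sigma_{s,j}\big)^2}{\sum_i\|B_i^\top v_s\|^2/\lambda_{s,i}}.
\]
\end{thm}

For $k=q=1$ the martingale is constant, and the formula extends the criterion of \cite{design} to systems with drift.

\begin{cor}
Under \eqref{eq:H} with $k=q=1$, we have $\Rc=\max_{v\in\V}\|C^\top v\|^2/\|B^\top v\|^2$. Thus $\Rc<1$ if and only if $BB^\top-CC^\top$ is positive definite on each eigenspace of $A^\top$.
\end{cor}

We prove $\Rc\ge R^*$ now, and the reverse inequality in Section~\ref{sec:synthesis}.

\subsection{Necessity of the reserve}

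Suppose that a scenario admits adapted replies $r_s$ with $\sum_sr_s^2\le R\one$. By the martingale property,
\begin{equation}\label{eq:weak}
\E\sum_sQ(\lambda_s,v_s,\sigma_s)\le\E\sum_s\langle\lambda_s,r_s^2\rangle=\E\Big\langle\lambda_N,\sum_sr_s^2\Big\rangle\le R.
\end{equation}
We will extract such replies from any successful strategy. The next lemma shows that a controller cannot avoid paying for a push by waiting.

\begin{lem}\label{lem:force}
Fix $R$, $\rho>0$, $\theta\in(0,1)$ and a push $(v,\sigma)$ with $d:=\langle\gamma(v),\sigma\rangle>0$. There is $\rho'\ge\rho$ with the following property. Suppose that a causal strategy $W\to U_R$ is used, that at time $t_0$ each malfunctioning supply $j$ has at least $\sigma_j^2$ left, and that $\|x(t_0)\|\ge\rho'$. Then $w$ can be continued with energies at most $\sigma^2$ so that $\|x(t)\|\ge\rho$ at every $t\ge t_0$ for which
\[
J(t):=\sum_i\beta_i(v)\|u_i\|_{[t_0,t]}\le(1-\theta)d.
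\]
\end{lem}
\begin{proof}
Take $t_0=0$, $\|v\|=1$ and $A^\top v=\ii\omega v$. The scalar $z(t)=e^{-\ii\omega t}v^\top x(t)$ satisfies
\[
|z|\le\|x\|,\qquad\dot z=e^{-\ii\omega t}v^\top(Bu+Cw).
\]
If $\omega\ne0$, let $\mathbb K=\mathbb C$, $\tau=2\pi/|\omega|$ and $\kappa=\sqrt{\tau/2}$. If $\omega=0$, let $\mathbb K=\R$ and $\tau=\kappa=1$. On a period $I_l=[(l-1)\tau,l\tau]$, consider the real-linear map $u_i\mapsto\int_{I_l}e^{-\ii\omega t}v^\top B_iu_i\,dt\in\mathbb K$. Its adjoint sends $\zeta$ to $\operatorname{Re}(\bar\zeta e^{-\ii\omega t}B_i^\top v)$, whose norm is $\kappa\beta_i|\zeta|$. The map therefore sends the unit ball onto the ball of radius $\kappa\beta_i$ in $\mathbb K$. The same holds for $w_j$ with $\gamma_j$. By giving supply $j$ the share $\gamma_j\sigma_j/d$, the input $w$ can displace $z$ by any $\zeta\in\mathbb K$ during $I_l$, with $\|w_j\|_{I_l}\le\sigma_j|\zeta|/(\kappa d)$.

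Let $\zeta_l$ be the displacement due to $u$ on $I_l$, and $\zeta_0=0$. Write $z(0)=|z(0)|\hat z$ with $\hat z\in\mathbb K$ and $|\hat z|=1$. Choose an integer $M$ with $\kappa d(\theta\sqrt M-3)\ge\rho$. Set $\pi_l=\theta\kappa d\hat z/\sqrt M$ for $l\le M$, and $\pi_l=0$ afterwards. While $J((l-1)\tau)\le(1-\theta)d$, let $w$ produce the displacement $\pi_l-\zeta_{l-1}$ on $I_l$. After that, let $w=0$. By causality, $\zeta_{l-1}$ is determined before $w$ is chosen on $I_l$. Minkowski's inequality gives $(\sum_{l'\le l}|\zeta_{l'}|^2)^{1/2}\le\kappa J(l\tau)$. Hence $\|w_j\|_{\mathcal L_2}\le\theta\sigma_j+(1-\theta)\sigma_j=\sigma_j$.

Let $t\in I_l$ with $l>M$ and $J(t)\le(1-\theta)d$. Then
\[
z((l-1)\tau)=z(0)+\theta\kappa d\sqrt M\,\hat z+\zeta_{l-1}.
\]
The term $\zeta_{l-1}$ and the displacements due to $u$ and to $w$ on $[(l-1)\tau,t]$ each have modulus at most $\kappa d$. Thus $|z(t)|\ge\rho$. On $[0,M\tau]$, the difference $x(t)-e^{At}x(0)$ is bounded independently of $x(0)$, so $\|x(t)\|\ge\rho$ there too if $\rho'$ is large.
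\end{proof}

\begin{proof}[Proof of $\Rc\ge R^*$]
Let the system be causally resilient with reserve $R$. Fix a scenario and $\theta\in(0,1)$. Set $\rho_N=2$. Going backwards, choose $\rho_{s-1}\ge\rho_s$ so that Lemma~\ref{lem:force} holds with $(\rho,\rho')=(\rho_s,\rho_{s-1})$ for each of the finitely many pushes of step $s$ with $d>0$. Take $\|x_0\|\ge\rho_0$ and a causal strategy reaching the unit ball at the origin.

For each outcome, play its pushes in order using Lemma~\ref{lem:force}, skipping those with $d=0$. End step $s$ as soon as $J=(1-\theta)d$. This must happen, as otherwise an admissible $w$ keeps $\|x\|\ge2$ forever. At that time $\|x\|\ge\rho_s$, so the next step can begin. Let $(1-\theta)r_s$ list the norms of the $u_i$ during step $s$. Then $r_s$ is a reply, it is $\mathcal F_s$-measurable by causality, and $\sum_sr_s^2\le R(1-\theta)^{-2}\one$. Apply \eqref{eq:weak} and let $\theta\to0$.
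\end{proof}

\section{Control Synthesis}\label{sec:synthesis}

The controller switches between linear feedbacks, each tuned to a set of energy prices. The prices come from a simulated exchange of pushes and replies. We first solve this exchange with a Bellman function, in the spirit of Burkholder's method \cite{frs}.

\begin{lem}\label{lem:online}
There is a rule replying to each push, without knowledge of the later ones, such that $\sum_sr_s^2\le R^*\one$ whenever $\sum_s\sigma_s^2\le\one$.
\end{lem}
\begin{proof}
For $\lambda\in\Delta$ and $0\le b\le\one$, let $V(\lambda,b)\in[0,R^*]$ be the supremum of the values of scenarios with $\E\lambda_1=\lambda$ and $\sum_s\sigma_s^2\le b$. Selecting one of two scenarios by an initial coin toss shows that $V$ is concave in $\lambda$. Inserting a deterministic first step shows that
\[
V(\lambda,b)\ge Q(\lambda,v,\sigma)+V(\lambda,b-\sigma^2)\qquad\text{if }\sigma^2\le b.
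\]
Let $a=\sum r_s^2$ and $b=\one-\sum\sigma_s^2$, summed over the past steps. We maintain the inequality $\langle\lambda,a\rangle+V(\lambda,b)\le R^*$ for all $\lambda\in\Delta$. It holds initially and implies $a\le R^*\one$.

Given a new push, keep only the replies with $\langle\beta,r\rangle=\langle\gamma,\sigma\rangle$ and with $r_i=0$ where $\beta_i=0$. They form a compact convex set on which the minimum in \eqref{eq:Q} is attained. The function $\langle\lambda,a+r^2\rangle+V(\lambda,b-\sigma^2)$ is convex and continuous in $r$, and concave in $\lambda$. Under these hypotheses, Fan's minimax theorem \cite{fan} exchanges $\min_r$ and $\sup_\lambda$. Their common value is
\[
\sup_\lambda\big\{\langle\lambda,a\rangle+Q(\lambda,v,\sigma)+V(\lambda,b-\sigma^2)\big\}\le R^*,
\]
so a minimizing reply preserves the inequality.
\end{proof}

We now put prices on both sides. Vectors $\lambda\in\R^k$ and $\mu\in\R^q$ with positive entries are \textit{favorable} if $v^*Fv>0$ for all $v\in\V$, where
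\[
F=\sum_i\lambda_i^{-1}B_iB_i^\top-\sum_j\mu_j^{-1}C_jC_j^\top.
\]
The feedback in the next lemma is of the standard $H_\infty$ type, see \cite{scherer}.

\begin{lem}\label{lem:feedback}
Let $(\lambda,\mu)$ be favorable and $\delta>0$. For all $x(0)$ and $x_{goal}$, there is a time-varying affine state feedback such that, for every $w\in\mathcal L_2$, we have $\liminf_{t\to\infty}\|x(t)-x_{goal}\|=0$ and
\begin{equation}\label{eq:exchange}
\sum_i\lambda_i\|u_i\|_{[0,t]}^2\le\sum_j\mu_j\|w_j\|_{[0,t]}^2+\delta^2\qquad\text{for all }t\ge0.
\end{equation}
\end{lem}
\begin{proof}
Rescale the inputs so that all prices equal $1$. We claim that some $X\succ0$ satisfies $AX+XA^\top\prec F$. Otherwise, the affine space of pairs $(F-AX-XA^\top,X)$ misses the open cone of positive definite pairs. Separation gives $Z,Y\succeq0$, not both zero, with
\[
\Tr Z(F-AX-XA^\top)+\Tr YX\le0\qquad\text{for all symmetric }X.
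\]
Then $A^\top Z+ZA=Y$, $Z\ne0$ and $\Tr ZF\le0$. But Lemma~\ref{lem:Z} gives $\Tr ZF=\sum_s v_s^*Fv_s>0$, a contradiction.

Let $P=X^{-1}$. For some $\alpha\in(0,1)$ and $c>0$,
\[
A^\top P+PA-PBB^\top P+\alpha^{-2}PCC^\top P\preceq-cI.
\]
Concatenating transfers from Lemma~\ref{lem:cheap}, choose a solution of $\dot{\bar x}=A\bar x+B\bar u$ that starts at $x(0)$, visits $x_{goal}$ at arbitrarily late times, and has $\|\bar u\|_{\mathcal L_2}^2\le(1-\alpha^2)\delta^2$. Apply
\[
u=\bar u-B^\top Py,\qquad y=x-\bar x.
\]
Completing the square gives $\frac d{dt}y^\top Py\le\alpha^2\|w\|^2-\|B^\top Py\|^2-c\|y\|^2$. Since $y(0)=0$, we obtain $\|u\|_{[0,t]}\le\alpha\|w\|_{[0,t]}+\sqrt{1-\alpha^2}\,\delta$, and \eqref{eq:exchange} follows by Cauchy--Schwarz. Moreover $y$ and $\dot y$ are in $\mathcal L_2$, so $y(t)\to0$.
\end{proof}

We combine the two lemmas through the control with a guide of Krasovskii and Subbotin \cite{ks}, applied to the energies instead of the state.

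\begin{proof}[Proof of $\Rc\le R^*$]
Fix $\theta\in(0,1)$, let $\eta=\ln(k+q+1)/\theta$, and let $\delta\in(0,\theta]$ be small. By scaling, the rule of Lemma~\ref{lem:online} answers pushes with total energies at most $(1+2\theta)\one$ using at most $(1+2\theta)R^*\one$. Let $a$ and $b$ list the energies actually spent so far by the $u_i$ and the $w_j$. Let $\hat a$ and $\hat b$ be simulated energies, initially zero. Define
\[
\lambda_i=e^{\eta(a_i-\hat a_i)},\qquad\mu_j=e^{\eta(\hat b_j-b_j)},\qquad\Psi=\sum_i\lambda_i+\sum_j\mu_j.
\]
The controller repeatedly reads the current prices and performs one of two steps.

\textit{Real step.} If the prices are favorable, it applies the feedback of Lemma~\ref{lem:feedback} for these prices, starting from the current state, until $\|b\|_1$ has increased by $\delta$. This may never happen.

\textit{Simulated step, taking no time.} Otherwise, some $v\in\V$ has $\sum_j\gamma_j^2/\mu_j\ge\sum_i\beta_i^2/\lambda_i$. The controller submits to the rule the push $(v,\sigma)$ with $\sigma_j$ proportional to $\gamma_j/\mu_j$ and $\|\sigma\|^2=\delta$. Since $\langle\gamma,\sigma\rangle^2=\langle\mu,\sigma^2\rangle\sum_j\gamma_j^2/\mu_j$, formula \eqref{eq:Q} shows that the reply has $\langle\lambda,r^2\rangle\ge\langle\mu,\sigma^2\rangle$. The controller adds $\sigma^2$ to $\hat b$ and $\phi r^2$ to $\hat a$, where $\phi\in(0,1]$ satisfies $\phi\langle\lambda,r^2\rangle=\langle\mu,\sigma^2\rangle$.

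This strategy is causal. Initially $\Psi=k+q$. Suppose that $\Psi\le k+q+1$ has held up to the start of a step. Then
\begin{equation}\label{eq:track}
a\le\hat a+\theta\one,\qquad\hat b\le b+\theta\one\le(1+\theta)\one.
\end{equation}
A further push thus stays within the budget of the rule, and $\hat a\le(1+2\theta)R^*\one$. Hence the prices are bounded above and below by positive constants independent of $\delta$ and $w$. By \eqref{eq:exchange} and the choice of $\phi$, all four energy vectors change by $O(\delta)$ during the step. The first-order change of $\Psi$ is at most $\eta\delta^2$ in a real step and is zero in a simulated step. So $\Psi$ exceeds its value at the start of the step by at most $K\delta^2$ throughout the step, with $K$ independent of $\delta$ and $w$.

Each completed step adds $\delta$ to $\|b\|_1+\|\hat b\|_1$, so by \eqref{eq:track} at most $3q/\delta$ steps have been completed. Choose $\delta$ with $K\delta^2(3q/\delta+1)\le1$. By induction, $\Psi\le k+q+1$ always holds. There are then finitely many steps, and the last one is a real step that never ends. The state meets $G$ during this step by Lemma~\ref{lem:feedback}. By \eqref{eq:track}, each supply spends at most $(1+2\theta)R^*+\theta$. Letting $\theta\to0$ completes the proof of Theorem~\ref{thm:main}.
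\end{proof}

This solves Problem~\ref{pb:1}. The controller needs only the state and the energy drawn from each supply.

\begin{remark}
With drift, the arrival time may depend on $w$. When $A=0$ it can be fixed in advance. Favorable prices then give $BB^\top\succ CC^\top$ in the rescaled inputs, so the law $u=-B^\top(BB^\top)^{-1}Cw$ of \cite{design} satisfies \eqref{eq:exchange} and cancels $w$. Use it in the real steps, and superimpose a constant input reaching $x_{goal}$ at time $T$. This input has energy $O(1/T)$, so the threshold is unchanged.
\end{remark}

\begin{remark}
If only targets centered at the origin are required, $A$ may also have stable eigenvalues. The stable component of the state tends to zero under all $\mathcal L_2$ inputs, and the proof of necessity used only a target centered at the origin. The threshold is therefore that of the subsystem with imaginary spectrum.
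\end{remark}

\section{Comparison with Preview}\label{sec:preview}

\subsection{The reserve with preview}

We first show that, up to a constant, preview replaces martingales by constant prices.

\begin{lem}\label{lem:static}
The number $\sqrt{R^0}$ is the least $K$ such that all finite families $(v_s)$ in $\V$ satisfy
\begin{equation}\label{eq:static}
\sum_j\Big(\sum_s\gamma_j(v_s)^2\Big)^{1/2}\le K\sum_i\Big(\sum_s\beta_i(v_s)^2\Big)^{1/2}.
\end{equation}
\end{lem}
\begin{proof}
Put $d_s=\langle\gamma(v_s),\sigma_s\rangle$ and $D_s=\sum_i\beta_i(v_s)^2/\lambda_i$. The left side of \eqref{eq:static} is the maximum of $\sum_sd_s$ subject to $\sum_s\sigma_s^2\le\one$. The sum on the right is $\min_{\lambda\in\Delta}(\sum_sD_s)^{1/2}$. For these optimal choices, $\sum d_s\le(\sum d_s^2/D_s)^{1/2}(\sum D_s)^{1/2}$ gives \eqref{eq:static} with $K=\sqrt{R^0}$.

Conversely, take a deterministic scenario of value $S$. Drop its steps of zero cost, and rescale each $v_s$ so that $d_s=D_s$. Then $S=\sum d_s=\sum D_s$, and \eqref{eq:static} gives $S\le K\sqrt S$.
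\end{proof}

\begin{prop}\label{prop:pre}
Under \eqref{eq:H}, $\frac2\pi R^0\le\Rp\le R^0$. If the eigenvalues of $A$ are simple, then $\Rp=R^0$.
\end{prop}
\begin{proof}
Let $N_B(h)=\sum_i\|B_i^\top e^{A^\top t}h\|_{[0,T]}$ and define $N_C$ likewise. Comparing support functions as in \cite{ifac}, the target is reachable with preview at time $T$ if and only if
\begin{equation}\label{eq:support}
\langle h,e^{AT}x_0-x_{goal}\rangle+N_C(h)\le\sqrt R\,N_B(h)+\varepsilon\|h\|\qquad\text{for all }h\in\R^n.
\end{equation}

Let $R>R'>R^0$. We claim that $N_C\le\sqrt{R'}N_B$ for all large $T$. Otherwise, take violating vectors $h$ along a sequence $T\to\infty$, scaled so that $Z_T=\int_0^Te^{A^\top t}hh^\top e^{At}dt$ has trace one. By Lemma~\ref{lem:cheap},
\[
A^\top Z_T+Z_TA=e^{A^\top T}hh^\top e^{AT}-hh^\top\longrightarrow0.
\]
By Lemma~\ref{lem:Z}, a subsequence of $Z_T$ converges to some nonzero $\sum_sv_sv_s^*$. Since $N_B(h)=\sum_i(\Tr B_i^\top Z_TB_i)^{1/2}$, and likewise for $N_C$, the family $(v_s)$ contradicts Lemma~\ref{lem:static}. For large $T$, Lemma~\ref{lem:cheap} bounds the first term of \eqref{eq:support} by $(\sqrt R-\sqrt{R'})N_B(h)$. Thus $\Rp\le R^0$.

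Now let $R>\Rp$. Take $x_0=0$, $\varepsilon=1$ and $\|x_{goal}\|\to\infty$, which forces $T\to\infty$. Averaging \eqref{eq:support} over $\pm h$ gives
\begin{equation}\label{eq:sym}
N_C(h)\le\sqrt R\,N_B(h)+\|h\|
\end{equation}
for all $h$, along a sequence $T\to\infty$. Given $(v_s)$, put $h=\sum_s\operatorname{Re}(g_sv_s)$, where the real and imaginary parts of the $g_s$ are independent standard Gaussians. Then $e^{A^\top t}h$ has the same law as $h$, so $\E\|B_i^\top e^{A^\top t}h\|_{[0,T]}^2=T\sum_s\beta_i(v_s)^2$, and likewise for $C_j$. A centered Gaussian vector $X$ in a Hilbert space satisfies $\frac2\pi\E\|X\|^2\le(\E\|X\|)^2\le\E\|X\|^2$, by Jensen's inequality in its principal axes. Take expectations in \eqref{eq:sym}, divide by $\sqrt T$ and let $T\to\infty$. We obtain \eqref{eq:static} with $K^2=\pi R/2$.

If the eigenvalues are simple, the modes for $\pm\ii\omega$ have proportional pairs $(\beta,\gamma)$ and can be merged in \eqref{eq:static}. We may thus assume distinct frequencies $\omega_s\ge0$. Take $g_s=\sqrt2$ if $\omega_s>0$ and $g_s=1$ otherwise. The same mean squares arise as $T\to\infty$, and \eqref{eq:sym} gives \eqref{eq:static} with $K^2=R$.
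\end{proof}

\subsection{Systems with drift}

\begin{thm}\label{thm:gap}
Under \eqref{eq:H},
\[
R^0\le\Rc\le\min\big\{q,\ 1+\tfrac12\ln k\big\}\,R^0.
\]
Conversely, for all $k$ and $q$ there is a system satisfying \eqref{eq:H}, with simple eigenvalues and one actuator per supply, for which $\Rc/\Rp\ge\frac14\min\{q,\log_2k\}$. If $q\ge k$, there is one for which $\Rc/\Rp\ge\frac12\ln k$.
\end{thm}

With Proposition~\ref{prop:pre}, the worst ratio $\Rc/\Rp$ has order $\min\{q,\log2k\}$. For simple eigenvalues and $q\ge k$, it lies between $\frac12\ln k$ and $1+\frac12\ln k$.

\begin{proof}
Clearly $R^0\le R^*$. Lemma~\ref{lem:static} for a single mode and \eqref{eq:Qbound} give $Q\le R^0\|\sigma\|^2$ on $\Delta$, hence $R^*\le qR^0$.

For the logarithmic bound, extend a scenario by a final step that draws $I\in[k]$ with conditional law $\lambda_N$. Realize it on a Wiener space with filtration $(\mathcal G_t)$, drawing the outcome of step $s$ from the Brownian increment on $[s-1,s]$. The martingale $\lambda(t)=\E[e_I\mid\mathcal G_t]$ is continuous, equals $\lambda_s$ at time $s$, and ends at a vertex of $\Delta$. By optional stopping, a coordinate currently at $y_0>0$ later reaches $y\in[y_0,1]$ with conditional probability $y_0/y$. Its future maximum thus has density $y_0/y^2$ on $(y_0,1)$ and an atom of mass $y_0$ at $1$.

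Let $\ell_i=\max_t\lambda_i(t)$ if this maximum is below $1$, and $\ell_i=2$ otherwise. The overall maximum dominates the future one, so when $\lambda_{s,i}=y_0>0$,
\[
\E[1/\ell_i\mid\mathcal G_s]\le\int_{y_0}^1\frac{y_0}{y^3}\,dy+\frac{y_0}2=\frac1{2y_0}.
\]
Jensen's inequality in \eqref{eq:Q} then gives $\E[Q(\ell,v_s,\sigma_s)\mid\mathcal G_s]\ge2Q(\lambda_s,v_s,\sigma_s)$. On each path, $\sum_sQ(\ell,v_s,\sigma_s)\le R^0\|\ell\|_1$ by homogeneity. Finally,
\[
\E\|\ell\|_1=\sum_i\lambda_i(0)\Big(2+\ln\frac1{\lambda_i(0)}\Big)\le2+\ln k.
\]
The value of the scenario is therefore at most $(1+\frac12\ln k)R^0$.

The examples use the nested sets of \cite{anr}. Take integers $0=n_0<n_1<\dots<n_L\le k$ with $L\le q$. For each $l\in[L]$ and each $S\subseteq[k]$ of size $n_l$, include an oscillator $z_S\in\mathbb C=\R^2$ with
\begin{equation}\label{eq:osc}
\dot z_S=\ii\omega_Sz_S+\sum_{i\in S}u_i+\sqrt{n_l(n_l-n_{l-1})}\;w_l,
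\end{equation}
where the $\omega_S>0$ are distinct. A push on this mode costs $(n_l-n_{l-1})\sigma_l^2$ times the harmonic mean of $(\lambda_i)_{i\in S}$.

For a constant $\lambda$, sorted decreasingly, let $H_m$ be the harmonic mean of its first $m$ entries. It is nonincreasing in $m$, and Cauchy--Schwarz gives $H_m\le\frac4{m(m+1)^2}\sum_{i\le m}i^2\lambda_i$. Since $\frac4{m(m+1)^2}\le\frac2{m^2}-\frac2{(m+1)^2}$, we recover Knopp's inequality $\sum_mH_m\le2\sum_i\lambda_i=2$. A deterministic scenario thus has value at most $\sum_l(n_l-n_{l-1})H_{n_l}\le2$, so $\Rp\le2$.

Now reveal a uniformly random chain $S_L\supset\dots\supset S_1$ with $|S_l|=n_l$, one set at a time. When $S_l$ is revealed, push its mode with $\sigma=e_l$ and let the belief be uniform on $S_l$. This is a scenario of value $\sum_l(1-n_{l-1}/n_l)$. For $n_l=2^{l-1}$ and $L=\min\{q,1+\lfloor\log_2k\rfloor\}$, the value is at least $L/2$. For $n_l=l$ and $L=k$, it is at least $\ln k$.
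\end{proof}

\begin{remark}
The rule of Lemma~\ref{lem:online} is not explicit. If $R^0>0$, exponential weights \cite{aspnes} give a substitute, with $2R^0\ln2k$ in place of $R^*$. Choose the reply minimizing $\sum_i\ell_i$, where $\ell_i=\exp((a_i+r_i^2)/(2R^0))$. By the first-order conditions, this reply is also the cheapest at the resulting prices $\ell$. By convexity, the step increases $\|\ell\|_1$ by at most $Q(\ell,v,\sigma)/(2R^0)$. Bounding each $\ell$ by the final one and summing gives $\|\ell\|_1-k\le\frac12\|\ell\|_1$. Hence $a_i\le2R^0\ln2k$.
\end{remark}

\subsection{Driftless systems}

In \eqref{eq:osc}, a single malfunctioning actuator selects among many modes by choosing its frequency. This is impossible without drift, and the dependence on $q$ changes.

\begin{thm}\label{thm:driftless}
Let $A=0$, let $B$ have rank $n$, and let each supply feed one actuator. Then
\[
\Rc\le\min\big\{4\sqrt q,\ \tfrac\pi2(1+\tfrac12\ln k)\big\}\,\Rp.
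\]
For all $k\ge4$ and $q\ge1$, there is such a system with $\Rc/\Rp\ge\frac1{48}\min\{\sqrt q,\log_2k\}$.
\end{thm}
\begin{proof}
The logarithmic bound follows from Theorem~\ref{thm:gap} and Proposition~\ref{prop:pre}. By \eqref{eq:support} and \eqref{eq:sym},
\[
K:=\sqrt{\Rp}=\max_{h\ne0}\|C^\top h\|_1/\|B^\top h\|_1.
\]
Thus each $\chi\in\{\pm1\}^q$ admits $f(\chi)\in[-K,K]^k$ with $Bf(\chi)=C\chi$. For uniform $\chi$, let $D=\E[f(\chi)\chi^\top]$. Then $BD=C$, so $\gamma_j\le\sum_i|D_{ij}|\beta_i$ for every mode. Bessel's inequality gives $\sum_jD_{ij}^2\le K^2$.

Given a push, let $S$ index the $m=\lfloor\sqrt q\rfloor$ largest entries of $\sigma$. The other entries are at most $\|\sigma\|/\sqrt{m+1}$, and $\|\gamma\|_1\le K\|\beta\|_1$. Therefore
\[
r_i=\sum_{j\in S}|D_{ij}|\sigma_j+\frac{K\|\sigma\|}{\sqrt{m+1}}
\]
is a reply, and $r_i^2\le2m\sum_jD_{ij}^2\sigma_j^2+2K^2\|\sigma\|^2/(m+1)$. Over a scenario, these squares add up to at most $2mK^2+2K^2q/(m+1)\le4\sqrt qK^2$. The upper bound follows from \eqref{eq:weak}.

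For the example, let $L$ be the largest power of two with $L^2\le q$ and $4^L\le k$. Then $L\ge\frac14\min\{\sqrt q,\log_2k\}$. Surplus actuators get zero columns. The states are indexed by the binary words $\nu$ of lengths $s\in[L]$. The controls are indexed by $(\xi,\chi)\in\{0,1\}^L\times\{\pm1\}^L$, and $\xi|s$ is the prefix of $\xi$ of length $s$. Split $w$ into blocks $w^1,\dots,w^L\in\R^L$. Index the rows of a Hadamard matrix of order $L$ by the words of length $\log_2L$. Let $\epsilon_\nu$ be the row given by the last $\log_2L$ bits of $\nu$, after padding with leading zeros. For $\nu$ of length $s$, set
\[
\dot x_\nu=4^{-L}\sum_{(\xi,\chi):\ \xi|s=\nu}\chi_s\,u_{\xi,\chi}+2^{-s}L^{-1}\langle\epsilon_\nu,w^s\rangle.
\]

Let $(\xi,\chi)$ be uniform. Fix $h$ and $w\in[-1,1]^{L^2}$, and put
\[
h_s=h_{\xi|s},\qquad S_s=(h_1^2+\dots+h_s^2)^{1/2},\qquad y_s=L^{-1}\langle\epsilon_{\xi|s},w^s\rangle.
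\]
The sharp Khintchine inequality \cite{szarek} gives $\|B^\top h\|_1=\E|\sum_s\chi_sh_s|\ge\E S_L/\sqrt2$. In particular $B$ has rank $n$. Given $\xi|s$, the row $\epsilon_{\xi|(s+d)}$ is uniform over $\min\{2^d,L\}$ distinct rows. By orthogonality, the squares of $L^{-1}\langle\epsilon,w^{s+d}\rangle$ over all rows $\epsilon$ add up to at most one. Hence
\[
\E\Big[\sum_{s'\ge s}y_{s'}^2\ \Big|\ \xi|s\Big]\le\sum_{d=0}^{L-1}\max\{2^{-d},L^{-1}\}\le3.
\]
We now follow the classical proof of Fefferman's inequality for martingales \cite{garsia}. With $S_0=0$ and $0/0=0$, we have $\sum_sh_s^2/S_s\le2\sum_s(S_s-S_{s-1})=2S_L$ and
\[
\E\sum_sy_s^2S_s=\E\sum_s(S_s-S_{s-1})\sum_{s'\ge s}y_{s'}^2\le3\,\E S_L.
\]
By Cauchy--Schwarz, $\langle h,Cw\rangle=\E\sum_sh_sy_s\le\sqrt6\,\E S_L$. Maximizing over $w$ gives $\Rp\le12$.

Finally, reveal $\xi$ bit by bit. At step $s$, push the mode $e_{\xi|s}$ with $\sigma$ the indicator of block $s$. Let $\lambda_s$ be uniform over the controls whose first index extends $\xi|s$. This is a martingale. The numerator and the denominator of \eqref{eq:Q} both equal $4^{-s}$, so $\Rc\ge L$.
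\end{proof}

Theorems~\ref{thm:gap} and~\ref{thm:driftless} answer Problem~\ref{pb:2}. We now turn to design.

\section{Minimal Size of Resilient Matrices}\label{sec:size}

Give each column of $\bar B\in\R^{n\times m}$ its own unit supply. We call $(A,\bar B)$ \textit{causally $p$-resilient} if it is causally resilient with $R=1$ after the loss of any $p$ columns, where $p<m$. Theorem~\ref{thm:main} reduces Problem~\ref{pb:3} to the estimates that govern neighborly polytopes and sparse recovery \cite{ln,fpru}.

\begin{thm}\label{thm:size}
Let $A$ have imaginary spectrum and largest geometric multiplicity $g$, and let $p\ge2$. The least $m$ for which some $(A,\bar B)$ is causally $p$-resilient satisfies
\[
c_1\,p\ln(2+g/p)\le m-g\le c_2\,p\ln(2+g/p),
\]
where $c_1,c_2>0$ are absolute constants.
\end{thm}
\begin{proof}
Write $d=m-g$. By the theorem of Kashin, Garnaev and Gluskin (see \cite{fpru}), some subspace $E\subset\R^m$ of codimension $d$ satisfies $\|y\|\le c_0\sqrt{\ln(em/d)/d}\,\|y\|_1$ for all $y\in E$, with $c_0$ absolute. For $d=\lfloor c_2p\ln(2+g/p)\rfloor$ and $c_2$ large, this gives $\|y\|\le\|y\|_1/(3\sqrt p)$. By Minkowski's inequality, the same holds on $E+\ii E$.

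By the Hautus test, a generic $B_0\in\R^{n\times g}$ makes $(A,B_0)$ controllable. Set $\bar B=B_0V$, where $V\in\R^{g\times m}$ has row space $E$. For each mode, $y=\bar B^\top v$ is a nonzero element of $E+\ii E$. After any $p$ losses, we have $\|\gamma\|\le\|y\|_1/(3\sqrt p)$, hence $\|\beta\|_1\ge\frac23\|y\|_1$. Thus \eqref{eq:H} holds, and \eqref{eq:Qbound} gives $\Rc\le\frac14$.

Conversely, let $(A,\bar B)$ be causally $p$-resilient. Let $E$ be the image under $\bar B^\top$ of an eigenspace of $A^\top$ of dimension $g$. We work over $\R$ if its eigenvalue is zero, and over $\mathbb C$ otherwise. By Proposition~\ref{prop:H}, $\dim E=g$. Since $R^0\le\Rc\le1$ after any $p$ losses, Lemma~\ref{lem:static} gives $\|y_S\|_1\le\|y_{S^c}\|_1$ for all $y\in E$ and $|S|\le p$. The quotient map $\ell_1^m\to\ell_1^m/E$ therefore preserves the norm of vectors with at most $p$ nonzero entries. In particular $d\ge p$.

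Let $s=\lfloor p/2\rfloor$. There are at least $(m/(4s))^{s/2}$ subsets of $[m]$ of size $s$ with pairwise intersections smaller than $s/2$ \cite{fpru}. Their indicators divided by $s$ map to unit vectors at mutual distances greater than $1$, in a space of real dimension at most $2d$. Comparing volumes gives $(m/(4s))^{s/2}\le3^{2d}$. Together with $d\ge p$, this proves the lower bound.
\end{proof}

For driftless systems $g=n$, so $n+O(\log 2n)$ separately powered actuators withstand any fixed number of losses. In the shared-budget model, a single loss already requires $2n+1$ actuators \cite{design}.

\section{Numerical Example}\label{sec:example}

Consider three undamped modes with distinct positive frequencies, and four separately powered actuators of which two are lost:
\[
\dot z_1=\ii\omega_1z_1+u_1+0.9\,w_1,\qquad\dot z_2=\ii\omega_2z_2+u_2+0.9\,w_1,
\]
\[
\dot z_3=\ii\omega_3z_3+u_1+u_2+0.9\sqrt2\,w_2.
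\]
Writing the constant prices as $(y,1-y)$ with $y\ge\frac12$, Proposition~\ref{prop:pre} gives
\[
\Rp=0.81\max_{y\ge1/2}\big\{y+2y(1-y)\big\}=0.81\cdot\tfrac98\approx0.911.
\]
Now push the third mode with $w_2$ under the uniform belief. Then reveal a uniformly random $i\in\{1,2\}$ and push mode $i$ with $w_1$. This scenario has value $0.81\cdot\frac32$. Splitting each reply on the third mode equally shows, by \eqref{eq:weak}, that no scenario has a larger value. Hence $\Rc=1.215$, close to the bound $1.227$ of Theorem~\ref{thm:gap}.

With unit supplies, this system is resilient with preview but is not causally resilient. The input $w_2$ makes the controller spend energy first, and $w_1$ then attacks whichever actuator has less left.

\section{Conclusions and Future Work}

We determined the threshold reserve for causal resilience of linear systems, for any drift and any grouping of the actuators into supplies, and we built a controller for each larger reserve. We found the worst-case order of the cost of not knowing the future, with its sharp leading constant for simple eigenvalues and $q\ge k$. We also obtained the order of the minimal overactuation for two or more losses among separately powered actuators.

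Three questions remain open. Our results do not decide the critical case $R=\Rc$. The formula for $\Rc$ involves scenarios of unbounded length, and we give no efficient way to evaluate it. Lastly, our controller may be slow, and the reserve needed to meet a given deadline is unknown.

\end{document}
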